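# The entire eigenfunction of a mean-field quantum dot in a weak deterministic magnetic field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum dot is modelled by a real symmetric $N\times N$ Wigner matrix whose entries are multiplied by deterministic Peierls phases. The disorder has a smooth, rapidly decaying density with zero third moment. The phases are arbitrary, provided that in the Coulomb gauge they are at most $N^{-1/3-\tau}$ and exceed their root mean square by at most a small power of $N$. This range contains the orthogonal–unitary crossover and arbitrarily weak fields. For each bulk level we prove that the joint law of all $N$ components of the eigenfunction is close in total variation to that of $(O_1+i\gamma O_2)/\sqrt{1+\gamma^2}$. Here $O_1,O_2$ are columns of a Haar orthogonal matrix, independent of the random parameter $\gamma$. Asymptotically, the law of $\gamma$ is that of the Pandey–Mehta ensemble and depends on the field only through the mean square flux. The result is applied to local amplitudes, phases and conductance peaks.

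## I. INTRODUCTION

The heights of Coulomb blockade peaks probe single eigenfunctions of a quantum dot, and microwave experiments record such eigenfunctions over a whole sample [1]. A weak magnetic field changes their statistics by breaking time-reversal symmetry. One would like to know the law of an eigenfunction throughout this crossover, and how it depends on the field.

Kanzieper and Freilikher [2] proposed to take the real and imaginary parts of an eigenfunction from columns of random orthogonal matrices, with relative weight $\gamma\in[0,1]$. The intensity $v=N|\psi(j)|^2$ and the phase variable $u=\sin\arg\psi(j)$ then have the densities
$$
\mathcal P_\gamma(v)=Xe^{-vX^2}I_0\big(vX\sqrt{X^2-1}\big),\qquad
\mathcal Q_\gamma(u)=\frac{\gamma}{\pi\sqrt{1-u^2}\,[\gamma^2+u^2(1-\gamma^2)]},\tag{1}
$$
where $X=(\gamma+\gamma^{-1})/2$. Related amplitude distributions appear in Refs. [3,4].

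In the Gaussian ensemble of Pandey and Mehta [5], a decomposition of this kind follows from exact orthogonal invariance [3]. There $\gamma$ is random, a fact neglected in Ref. [2]. Its distribution at a given energy was found in Refs. [6,7], and averaging over it reproduces the $\sigma$-model results of Fal'ko and Efetov [8]. In an actual dot, however, the disorder is real and the vector potential is not random. Orthogonal invariance is then absent, even for Gaussian disorder.

For the pure symmetry classes, finitely many components of Wigner eigenvectors are known to be asymptotically Gaussian [9]. Recent work treats a growing number of components and the largest component [10,11]. In the crossover, Eisley and Zhang [12] proved universality of eigenvalue statistics when the symmetry is broken by an independent random matrix.

Below we treat a mean-field dot with a deterministic vector potential. Under the restrictions of Sec. II A, we show that the proposal of Ref. [2], with random $\gamma$, is asymptotically exact for every event involving a bulk eigenfunction. The proof combines the partial diagonalization used in Refs. [6,11] with a cumulant expansion [13]. Its main device is to compensate a complex change of one matrix element by a real change of the disorder, so that the eigenfunction stays exactly fixed.

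## II. DISTRIBUTION OF AN ENTIRE EIGENFUNCTION

### A. Model and result

Let $f=e^{-U}$ be a probability density. We assume that $U$ is smooth, that each derivative of $U$ is polynomially bounded, and that
$$
\liminf_{|x|\to\infty}U'(x)\,\mathrm{sgn}\,x>0,\qquad \mathbb Ex=\mathbb Ex^3=0,\qquad \mathbb Ex^2=1.\tag{2}
$$
The matrices $E_{jk}=e_je_k^T+e_ke_j^T$ for $j<k$ and $E_{jj}=\sqrt2\,e_je_j^T$ are orthonormal for $\langle S,S'\rangle=\frac12\mathrm{Tr}\,SS'$. We label them by edges $e=(j,k)$ and write $S_e=\langle S,E_e\rangle$. The disorder is $W=\sum_ex_eE_e$, with independent $x_e$ of density $f$. The Hamiltonian is
$$
H_{jk}=N^{-1/2}\,W_{jk}\,e^{i\theta_{jk}},\tag{3}
$$
where $\theta$ is deterministic, real and antisymmetric. A gauge transformation achieves the Coulomb gauge $\sum_k\theta_{jk}=0$, which we always use. Put
$$
\theta_*=\max_{j,k}|\theta_{jk}|,\qquad
\alpha^2=\frac1{N(N-1)}\sum_{j\ne k}\sin^2\theta_{jk},\qquad \kappa=\sqrt N\,\alpha .
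$$

The spectrum $\lambda_1<\dots<\lambda_N$ is almost surely simple. Let $\psi_b$ be the unit eigenvectors. Fix a level $n$ and write $\lambda=\lambda_n$, $\psi=\psi_n$. We choose the phase of $\psi$ uniformly among those for which $\psi^T\psi\ge0$. Then
$$
\psi=\frac{o_1+i\gamma o_2}{\sqrt{1+\gamma^2}},\qquad 0\le\gamma\le1,
$$
with real orthonormal $o_1,o_2$. This defines $\gamma$.

We compare $H$ with the *isotropic model*
$$
H^{\rm iso}=N^{-1/2}\big(\sqrt{1-\alpha^2}\,W+i\alpha A\big).\tag{4}
$$
Here $A$ is real antisymmetric and independent of $W$, with independent standard Gaussian entries above the diagonal. For Gaussian $f$, Eq. (4) is the Pandey–Mehta ensemble, whose crossover occurs at $\kappa$ of order one.

**Theorem.** *Fix $f$ as above and $0<\tau\le1/6$. There is $c>0$ such that the following holds for all large $N$, all $n\in[\tau N,(1-\tau)N]$, and all $\theta$ in the Coulomb gauge with*
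$$
0<\theta_*\le N^{-1/3-\tau},\qquad \theta_*\le N^c\alpha.\tag{5}
$$

*(a) Let $O_1,O_2$ be two columns of a Haar orthogonal matrix independent of $H$. Then*
$$
d_{\rm TV}\left[(\lambda,\psi),\ \Big(\lambda,\frac{O_1+i\gamma O_2}{\sqrt{1+\gamma^2}}\Big)\right]\le N^{-c}.
$$

*(b) The laws of $(\lambda,\psi)$ for $H$ and for $H^{\rm iso}$ are within $N^{-c}$ in total variation.*

*(c) Let $\gamma^{\rm PM}$ be the parameter of level $n$ in the Pandey–Mehta ensemble with the same $\alpha$. There is a coupling in which $|\gamma^{\rm PM}/\gamma-1|\le N^{-c}$ with probability at least $1-N^{-c}$. For each $\epsilon>0$, the ratio $\gamma/\min(1,\kappa)$ lies in $[N^{-\epsilon},N^\epsilon]$ with probability tending to one.*

Some continuity of the disorder is necessary, since for discrete entries the law of $\psi$ is atomic. Parts (a) and (b) are proved in this section, and part (c) in Sec. III.

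### B. Preliminary estimates

We use the scales
$$
\delta=\max(\theta_*,N^{-1/2}),\qquad g=\theta_*/\delta=\min(1,\sqrt N\theta_*),
$$
for which $N\delta^3\le N^{-3\tau}$. An event has *overwhelming probability* if it fails with probability $O(N^{-D})$ for every $D$. We write $Y\prec Y'$ if, for every $\epsilon>0$, $|Y|\le N^\epsilon Y'$ with overwhelming probability. All estimates are uniform in the parameters.

Define
$$
\sigma_1(x)=\frac1{f(x)}\int_x^\infty tf(t)\,dt,\qquad
\sigma_3(x)=\frac1{2f(x)}\int_x^\infty(t-x)^2\,(U'(t)-t)f(t)\,dt .
$$
By Eq. (2), $U'(x)-x$ is orthogonal to $1,x,x^2$ in $L^2(f)$. Both integrands therefore integrate to zero over the whole line. The tail condition then shows that $\sigma_1,\sigma_3$ and their derivatives are polynomially bounded. Integration by parts gives
$$
\mathbb E[U'\phi]=\mathbb E\phi',\qquad \mathbb E[x\phi]=\mathbb E[\sigma_1\phi'],\qquad
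\mathbb E[(U'-x)\phi]=\mathbb E[\sigma_3\phi'''].\tag{6}
$$

Lemmas 1 and 3 concern the whole family
$$
H=N^{-1/2}(M\circ W+iaA),\qquad M_{jk}=re^{i\vartheta_{jk}},\qquad r=\sqrt{1-a^2}.\tag{7}
$$
Here $\circ$ is the entrywise product, $0\le a\le\theta_*$, and $\vartheta$ is antisymmetric with $|\vartheta_{jk}|\le\theta_*$.

Up to a factor $1+O(N^{-1})$, these matrices and their $(N-1)\times(N-1)$ principal minors are generalized Wigner matrices. The local semicircle law [14], which imposes no condition on $\mathbb EH_{jk}^2$, gives delocalization and rigidity:
$$
\|\psi_b\|_\infty\prec N^{-1/2},\qquad
|\lambda_b-\lambda_b^{\rm cl}|\prec N^{-2/3}\min(b,N+1-b)^{-1/3},\tag{8}
$$
where $\lambda_b^{\rm cl}$ are the semicircle quantiles. In particular, the number of levels in any interval of length $1/N$ is $\prec1$.

Let $\Phi=\sum_eU'(x_e)E_e$. We call the vectors $\sqrt N\psi_b$, $\Phi\psi_b$ and their complex conjugates *elementary fields*.

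**Lemma 1.** *All entries of elementary fields are $\prec1$. For $u\ge N^{-1/3}$, each $\epsilon>0$ and large $N$,*
$$
\mathbb P(\lambda_{b+1}-\lambda_b\le u/N)\le N^\epsilon u.\tag{9}
$$

*Proof.* Delete site $j$, and let $(\mu_l,v_l)$ be the ordered eigenpairs of the minor. Let $y$ and $\psi_b'$ be column $j$ of $H$ and the vector $\psi_b$, both with entry $j$ removed. Then
$$
(\lambda_b-\mu_l)\,v_l^*\psi_b'=\psi_b(j)\,v_l^*y .\tag{10}
$$
By independence, $v_l^*y\prec N^{-1/2}$ and $\sum_{k\ne j}\Phi_{jk}v_l(k)\prec1$. Hence
$$
\sum_l|v_l^*\psi_b'|\prec\sum_l\min\{1,(N|\lambda_b-\mu_l|)^{-1}\}\prec1 .
$$
Expanding $\psi'_b$ in the $v_l$ gives $(\Phi\psi_b)_j\prec1$.

For Eq. (9) we use an argument of Ref. [15]. If the gap is at most $u/N$, interlacing and Eq. (10) give $|\psi_b(j)||v_b^*y|\le u/N$ at every site. The sites with $\sqrt N|v_b^*y|>2u$ thus carry at most a quarter of the mass of $\psi_b$. By Eq. (8), at least $N^{1-\epsilon/2}$ sites have $\sqrt N|v_b^*y|\le2u$.

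Condition on the minor and on $A$, and apply the Berry–Esseen theorem to the real or imaginary part of $v_b^*y$. This shows that a given site has the last property with probability $O(u)$. Markov's inequality completes the proof. ∎

**Lemma 2.** *In the isotropic model, $\min(1,\kappa)\prec\gamma$.*

*Proof.* Pass to a real eigenbasis of $W$, which changes neither $\gamma$ nor the law of $A$. The matrix becomes
$$
\mathrm{diag}(\mu_b)+i\alpha N^{-1/2}A,\tag{11}
$$
where the $\mu_b$ are the ordered eigenvalues of $\sqrt{(1-\alpha^2)/N}\,W$, independent of $A$. With $\psi=p+iq$ and $d_b=N(\mu_b-\lambda)$, the eigenvalue equation reads
$$
d_bp_b=\kappa(Aq)_b,\qquad d_bq_b=-\kappa(Ap)_b.\tag{12}
$$
Let $\mu_{n_0}$ be nearest to $\lambda$. Since $\lambda$ lies in the bulk, rigidity shows that each of $1+|d_b|$ and $1+|b-n_0|$ is $\prec$ the other.

Fix a small $\epsilon>0$. We use the standard singular value bounds for Gaussian matrices [16], simultaneously for all index intervals $I,I'$. They give $\|A_{II'}\|\prec|I|^{1/2}+|I'|^{1/2}$. If $I,I'$ are disjoint and $|I|\ge N^\epsilon|I'|$, they also give $\|A_{II'}v\|\ge\frac12|I|^{1/2}\|v\|$ for all $v$, with overwhelming probability.

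Put $I_k=\{b:|b-n_0|<2^k\}$ for $k\geq 0$, $I_{-1}=\emptyset$, and $\ell(v)=\sum_k2^{k/2}\|v_{I_k\setminus I_{k-1}}\|$. Then
$$
\|(Av)_{I_k}\|\prec2^{k/2}\|v\|+\ell(v).\tag{13}
$$
With $\kappa_1=1+\kappa$, Eqs. (12) and (13) yield
$$
2^{k/2}\|\psi_{I_k\setminus I_{k-1}}\|\prec\kappa_1+\kappa_12^{-k/2}\ell(\psi).
$$
Sum this over the $k$ with $2^{k/2}\ge N^\epsilon\kappa_1$, and use $\|\psi\|=1$ for the other $k$. The term containing $\ell(\psi)$ is absorbed on the left. Since $\epsilon$ is arbitrary, $\ell(\psi)\prec\kappa_1$.

Now take $2^{k/2}\asymp N^\epsilon\kappa_1$. The part of $p$ outside $I_k$ has norm $\prec N^{-\epsilon}$, so the part inside has norm at least $1/2$. Let $I$ be an interval adjacent to $I_k$, of length $\lceil N^\epsilon|I_k|\rceil$. Apply the lower singular value bound to the inner part of $p$ and Eq. (13) to the outer part. This gives $\|(Ap)_I\|\ge|I|^{1/2}/5$.

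On $I$ we have $d_b\prec|I|$, so Eq. (12) implies $\kappa|I|^{-1/2}\prec\|q\|\le\gamma$. Since $|I|\asymp N^{3\epsilon}\kappa_1^2$, the lemma follows. ∎

### C. Spatial averages

The vector potential destroys the permutation symmetry of the sites. Enough of it survives to make products of eigenfunctions spatially uniform.

**Lemma 3.** *Let $v$ and $\Theta$ be a deterministic vector and matrix with entries bounded by one. Suppose that $v$, and every row and column of $\Theta$, has sum zero. Then, simultaneously for all elementary fields $\xi_i$,*
$$
\sum_jv_j\,\xi_1(j)\xi_2(j)\prec N\delta,\qquad
\sum_{j,k}\Theta_{jk}\,\xi_1(j)\xi_2(j)\,\xi_3(k)\xi_4(k)\prec(N\delta)^2,\tag{14}
$$
$$
\sum_{j,k}\Theta_{jk}W_{jk}\,\xi_1(j)\xi_2(k)\prec(N\delta)^2.\tag{15}
$$
*If $a\le N^{-1/2}$, then also*
$$
\sum_{j,k}A_{jk}\,\xi_1(j)\xi_2(k)\prec N.\tag{16}
$$

*Proof.* Consider the matrices $\mathcal G=\Pi(H-z)^{-1}\Pi'$, where $\Pi,\Pi'\in\{1,N^{-1/2}\Phi\}$ and $\mathrm{Im}\,z=1/N$. Their entries are $\prec1$ by Lemma 1. They are also bounded by a power of $N+\max|x_e|$, so exceptional events do not affect expectations.

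For $\mathbf j\in\{1,\dots,N\}^d$, let $\mathcal M(\mathbf j)$ be a fixed monomial in entries of $W$, $\mathcal G$ and $\overline{\mathcal G}$ at the sites $j_1,\dots,j_d$. Different factors may have different $z,\Pi,\Pi'$. We claim that
$$
\Big|\sum_{\mathbf j}\Theta(\mathbf j)\,\mathbb E\mathcal M(\mathbf j)\Big|\le N^\epsilon(N\delta)^d\tag{17}
$$
for every deterministic array $\Theta(\mathbf j)$ that is bounded by one and has sum zero in each variable.

Given another tuple $\mathbf l$, obtain $\mathbf j^S$ by replacing $j_i$ with $l_i$ for $i\in S$. Because of the zero sums, we may replace $\mathbb E\mathcal M(\mathbf j)$ in Eq. (17) by the average over $\mathbf l$ of $\sum_S(-1)^{|S|}\mathbb E\mathcal M(\mathbf j^S)$.

Call a position $i$ *free* if each of $j_i,l_i$ occurs only once in the list $(\mathbf j,\mathbf l)$. The proportion of lists with exactly $p$ free positions is $O(N^{-(d-p)/2})=O(\delta^{d-p})$. It therefore suffices to bound the alternating sum over the free positions by $N^\epsilon\delta^p$.

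The law of $(W,A)$ is permutation invariant. At a free position, replacing $j_i$ by $l_i$ is thus equivalent to applying the transposition $\pi_i=(j_i\,l_i)$ to both indices of $\vartheta$. These transpositions are disjoint. Up to sign, the alternating sum equals
$$
\int_{[0,1]^p}\partial_{t_1}\cdots\partial_{t_p}\,\mathbb E_{\vartheta(t)}\mathcal M\;dt,\qquad
\vartheta(t)=\prod_i(1-t_i+t_i\pi_i)\,\vartheta .
$$
Expand by the chain rule. The derivative $\partial_{t_i}$ acts only on edges meeting $\{j_i,l_i\}$. Each differentiated edge $e$ supplies a factor $O(\delta)$ from $\vartheta(t)$ and a factor $N^{-1/2}x_e$ from the resolvents. There are two cases.

* *Both ends of $e$ are in the list.* There are $O(1)$ such edges, and each serves at most two positions. Its contribution is $O(\delta N^{-1/2})=O(\delta^2)$.
* *Only one end is in the list.* There are $O(N)$ such edges, and each serves one position. The variable $x_e$ is not among the explicit factors of $\mathcal M$. By Eq. (6), we replace the extracted factor $x_e$ with $\sigma_1(x_e)\partial_{x_e}$. This derivative gains another $N^{-1/2}$, whether it acts on a resolvent, on $N^{-1/2}\Phi$ or on a further factor $N^{-1/2}x_e$. The sum over such edges contributes $O(N\cdot\delta\cdot N^{-1})=O(\delta)$.

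All remaining factors are $\prec1$. This proves Eq. (17).

We pass to individual eigenfunctions by positivity, as in Ref. [17]. Take the squared modulus of a sum in Eq. (14) or (15). Sum it over the level $b_i$ of each $\xi_i$, with weight $[1+N^2(\lambda_{b_i}-E_i)^2]^{-1}$, where $E_i\in N^{-1}\mathbb Z\cap[-3,3]$. Each weighted sum produces an entry of $\Pi\,\mathrm{Im}(H-E_i-i/N)^{-1}\,\Pi$ or its conjugate.

Every moment of the resulting nonnegative quantity is bounded by Eq. (17). With overwhelming probability, every level has weight at least $1/2$ for some $E_i$. Markov's inequality and a union bound over the energies prove Eqs. (14) and (15).

For Eq. (16), the same procedure leads to $\sum\mathbb E[A_{e_1}\cdots A_{e_d}\mathcal M]$. An edge occurring once gains a factor $aN^{-1/2}\le N^{-1}$ by Gaussian integration by parts. A repeated edge has $O(N^2)$ choices and occupies at least two positions. The sum is therefore $O(N^{d+\epsilon})$, as required. ∎

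### D. Varying the Hamiltonian at a fixed eigenfunction

Let $m(s)$ be the average of $\cos^2(s\theta_{jk})$ over $j\ne k$. For $0\le s\le1$, define $H_s$ by Eq. (7) with
$$
\vartheta=s\theta,\qquad r^2=m(1)/m(s).\tag{18}
$$
Then $H_0=H^{\rm iso}$, and $H_1$ is the Hamiltonian (3). For $s<1$ we have $0<a\le\alpha$. The map $(W,A)\mapsto H_s$ is then a linear bijection onto the Hermitian matrices, and $H_s$ has a Schwartz density. We work with $s<1$ for now.

Put $L=N^{3c}$, with $c$ to be chosen small, and define
$$
\omega=(\lambda,\psi\psi^*),\qquad
G=\sum_{b\ne n}\frac{\psi_b\psi_b^*}{\lambda_b-\lambda},\qquad
\chi=\chi_0\Big(\frac{\mathrm{Tr}\,G^2}{N^2L^2}\Big).
$$
The smooth function $\chi_0$ takes values in $[0,1]$, equals one on $[0,1]$ and vanishes on $[2,\infty)$. Choose the $N\times2$ frame $F=(o_1,o_2)$ as a measurable function of $\omega$. Let
$$
\Omega=\{\omega:\gamma\ge g/L\},\qquad
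\Omega'=\Omega\cap\{\max|F_{j\mu}|\le L^3N^{-1/2}\}.
$$
Lemmas 1 and 2, together with Eq. (5), give
$$
\mathbb E[\chi1_\Omega]\ge1-L^{-1/2}\qquad\text{at } s=0.\tag{19}
$$

From now on, $Y\lesssim Y'$ means $|Y|\le L^CY'$ with an absolute constant $C$. For random quantities this is asserted on the event $\{\omega\in\Omega,\ \mathrm{Tr}\,G^2\le2N^2L^2\}$, apart from a set of probability $O(N^{-D})$ for every $D$. For example,
$$
\sum_{b\ne n}|N(\lambda_b-\lambda)|^{-1}\lesssim1.\tag{20}
$$
A *field* is a linear combination of elementary fields whose coefficients, possibly random, have total modulus $\lesssim1$. Equation (14) extends to fields, with $\lesssim$ in place of $\prec$.

**Lemma 4.** *The vectors $\sqrt No_\mu$ and $\Phi o_\mu$ are fields, and $\mathbb E[\chi1_{\Omega\setminus\Omega'}]=O(N^{-D})$ for every $D$.*

*Proof.* The vector $o_1$ is a bounded combination of $\psi$ and $\bar\psi$. If $g=1$, then $o_2$ is such a combination with coefficients $O(L)$.

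If $g<1$, then $\delta=N^{-1/2}$ and $a\le\theta_*=gN^{-1/2}$. Evaluating $\psi_b^T(H_s-H_s^T)\psi$ gives
$$
(\lambda-\lambda_b)\,\psi_b^T\psi=2iN^{-1/2}\,\psi_b^T\big(r\sin(s\theta)\circ W+aA\big)\psi .
$$
Write $\sin(s\theta_{jk})=s\theta_{jk}+O(\theta_*^3)$. The Coulomb gauge allows us to use Eq. (15) with $\Theta=\theta/\theta_*$. Together with Eq. (16), this yields
$$
\psi_b^T\psi\prec\frac{g}{N|\lambda_b-\lambda|},\qquad b\ne n.\tag{21}
$$
Since $|\psi_b^*o_2|\le|\psi_b^T\psi|/\gamma$ for $b\neq n$, we obtain $\sum_b|\psi_b^*o_2|\prec L^2$ on the event considered. Both assertions follow. ∎

**The compensation.** Let $\omega\in\Omega'$. For a Hermitian matrix $V=V'+iV''$ with real $V',V''$, the equation $V\psi=0$ is equivalent to $\mathcal LV=0$, where
$$
\mathcal LV=V'F+V''FJ,\qquad J=\begin{pmatrix}0&\gamma^{-1}\\-\gamma&0\end{pmatrix}.
$$
The matrix $F^T\mathcal LV$ is always symmetric, because $F^TV''FJ$ is diagonal. For real $N\times2$ matrices $Y$, put
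$$
RY=\widetilde YF^T+F\widetilde Y^T,\quad \widetilde Y=(1-\tfrac12FF^T)Y,\qquad
\mathcal NY=\mathcal L(M\circ RY-RY).
$$
If $F^TY$ is symmetric, then $\mathcal LRY=Y$.

We have $|M_{jk}-1|=O(\theta_*)$ and $\theta_*\|J\|\le L\delta$. Hence the $2\times2$ blocks of $\mathcal N$ satisfy
$$
\|\mathcal N_{lj}\|\lesssim\delta\,(1_{l=j}+N^{-1}).
$$
The square of the kernel $1_{l=j}+N^{-1}$ is at most three times that kernel. The Neumann series therefore converges, and $(1+\mathcal N)^{-1}-1$ obeys the same bound.

For a Hermitian matrix $Z$, define
$$
B=-R(1+\mathcal N)^{-1}\mathcal LZ,\qquad V=Z+M\circ B.\tag{22}
$$
The matrix $Y=(1+\mathcal N)^{-1}\mathcal LZ$ equals $\mathcal LZ-\mathcal NY$, so $F^TY$ is symmetric. It follows that $\mathcal L(M\circ B)=-Y-\mathcal NY=-\mathcal LZ$. Thus $B$ is real symmetric and $V\psi=0$.

We apply this construction to the directions
$$
Z^1_{jk}=e_je_k^T+e_ke_j^T,\qquad Z^2_{jk}=ig\,(e_je_k^T-e_ke_j^T).
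$$
For either direction,
$$
B=\sum_{\mu=1,2}\big[\zeta_\mu(k)B^{j\mu}\pm\zeta_\mu(j)B^{k\mu}\big],\qquad
B^{j\mu}=-N^{-1/2}R(1+\mathcal N)^{-1}Y^{j\mu}.\tag{23}
$$
Here $Y^{j\mu}$ is the matrix unit at $(j,\mu)$. The $\zeta_\mu$ are the columns of $\sqrt NF$ for $Z^1$ and of $g\sqrt NFJ$ for $Z^2$, so they are fields.

Omitting $\mathcal N$ replaces $B^{j\mu}$ by
$$
B_0^{j\mu}=-N^{-1/2}(u_jo_\mu^T+o_\mu u_j^T),\qquad u_j=(1-\tfrac12FF^T)e_j .
$$
With $\Delta^j_{lm}=1_{l=j}+1_{m=j}+N^{-1}$, the bound on $\mathcal N$ gives
$$
B^{j\mu}_{lm}\lesssim\Delta^j_{lm}/N,\qquad (B^{j\mu}-B_0^{j\mu})_{lm}\lesssim\delta\,\Delta^j_{lm}/N.\tag{24}
$$
In particular, the entries of $B$ are $\lesssim N^{-1}$ and $\|B\|_{\rm HS}\lesssim N^{-1/2}$.

**Lemma 5.** *For $Z=Z^1_{jk}$ or $Z^2_{jk}$, consider the quantities*
$$
\sqrt N\langle\Phi,B\rangle,\qquad N\psi_b^*V\psi_{b'}\tag{25}
$$
*as functions of $(j,k)$. Each is a sum of $O(1)$ products $y(j)y'(k)$, where each of $y,y'$ is a field plus a vector with entries $\lesssim\delta$. In particular, these quantities are $\lesssim1$.*

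*Proof.* The assertion is immediate for $N\psi_b^*Z\psi_{b'}$. By the explicit form of $B_0^{j\mu}$ and Lemma 4, both $\sqrt N\langle\Phi,B_0^{j\mu}\rangle=-u_j^T\Phi o_\mu$ and $N\psi_b^*B_0^{j\mu}\psi_{b'}$ are fields in the variable $j$.

Since $\langle\Phi,RY\rangle=\mathrm{Tr}\,\widetilde Y^T\Phi F\lesssim\sum|Y_{l\nu}|$, replacing $B_0^{j\mu}$ by $B^{j\mu}$ changes the first of these by $\lesssim\delta$. By Eqs. (8) and (24), replacing $B_0^{j\mu}$ by $M\circ B^{j\mu}$ changes the second by $\lesssim\delta$. These errors do not depend on $k$. Equation (23) completes the proof. ∎

**Integration by parts.** Let $h(\omega)$ be bounded and measurable, and set $\mathcal F=h1_{\Omega'}\chi$. Let $w(W)$ be smooth, with polynomially bounded derivatives. Write $\nabla_Z$ for the derivative in the direction $N^{-1/2}Z$. Derivatives of $\mathcal F$ are taken in the sense of distributions, and are paired with the Schwartz density of $H_s$.

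**Lemma 6.** *Let $Z_1,\dots,Z_m$ be deterministic, with $B_i,V_i$ given by Eq. (22). Put*
$$
\mathcal J=\prod_{b\ne n}(\lambda_b-\lambda)^2,\qquad \mathcal W=\mathcal J\prod_ef(x_e).
$$
*Let $D_i$ hold $\omega$ fixed, differentiate $W$ in the direction $B_i$, and differentiate the Hamiltonian in $\mathcal J$ and $\chi$ in the direction $N^{-1/2}V_i$. Then*
$$
\mathbb E[w\,\nabla_{Z_1}\cdots\nabla_{Z_m}\mathcal F]=\mathbb E[h1_{\Omega'}\Gamma],\qquad
\Gamma=\mathcal W^{-1}D_1\cdots D_m(w\chi\mathcal W).\tag{26}
$$
*If $m\le4$, each $Z_i$ is one of the $Z^p_{jk}$, and $w$ is $1$ or $\sigma_3(x_e)$, then $\Gamma\lesssim N^{-m/2}$.*

*Proof.* By Weyl's formula, Lebesgue measure on Hermitian matrices is proportional to $\mathcal J\,d\omega\,dH'$. Here $H'$ is the restriction of the matrix to $\psi^\perp$, required to have exactly $n-1$ levels below $\lambda$. Since $\chi$ vanishes near level crossings at $\lambda$, the function $\mathcal J\chi$ remains smooth in $H'$ when this requirement is included in it.

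Let $\rho$ be the density of $H_s$, and let $Z=\sum t_iZ_i$. Then $\mathbb E[w\,\mathcal F(H_s+N^{-1/2}Z)]$ is a fixed multiple of
$$
\int_{\Omega'}h(\omega)\,d\omega\int(w\rho)(H-N^{-1/2}Z)\,(\mathcal J\chi)(H)\,dH' .
$$
Because $V\psi=0$, we may translate the inner variable by $N^{-1/2}V$. The argument of $w\rho$ becomes $H+N^{-1/2}M\circ B$, which corresponds to $(W+B,A)$. Differentiation at $t=0$ proves Eq. (26).

The first derivative of $\sum_e\log f(x_e)$ is $-\langle\Phi,B\rangle\lesssim N^{-1/2}$. For $m\ge2$, its $m$th derivative is
$$
-\sum_eU^{(m)}(x_e)\prod_i(B_i)_e\lesssim\prod_i\|B_i\|_{\rm HS}\lesssim N^{-m/2}.
$$
Also $Dx_e\lesssim N^{-1}$, and
$$
D\log\mathcal J=2N^{-1/2}\mathrm{Tr}\,GV,\qquad DG=-N^{-1/2}GVG.\tag{27}
$$
Expand the resulting traces in the eigenbasis and use Eq. (20) and Lemma 5. The $m$th derivatives of $\log\mathcal J$ and of $N^{-2}\mathrm{Tr}\,G^2$ are then $\lesssim N^{-m/2}$. The product rule gives the bound on $\Gamma$. ∎

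On $\Omega'$, these weights $\Gamma$ are always bounded by a fixed power of $N+\max|x_e|$, however small $g$ is. Exceptional events can therefore be ignored in their expectations.

### E. Replacement of the vector potential

For $j\ne k$, the coefficients of $Z^1_{jk}$ and $Z^2_{jk}$ in $\sqrt NH_s$ have covariances
$$
\Sigma^{11}_{jk}=r^2\cos^2(s\theta_{jk}),\qquad
\Sigma^{12}_{jk}=\Sigma^{21}_{jk}=\frac{r^2\sin(2s\theta_{jk})}{2g},\qquad
\Sigma^{22}_{jk}=\frac{1-\Sigma^{11}_{jk}}{g^2}.
$$
Let $|h|\le1$, and let a dot denote $d/ds$. Equation (6) and Gaussian integration by parts give
$$
\begin{aligned}
\frac d{ds}\mathbb E\mathcal F(H_s)={}&\frac14\sum_{p,q=1}^2\sum_{j\ne k}\dot\Sigma^{pq}_{jk}\,\mathbb E\,\nabla_{Z^p_{jk}}\nabla_{Z^q_{jk}}\mathcal F
+r\dot r\sum_j\mathbb E\,\nabla^2_{E_{jj}}\mathcal F\\
&-\sum_e\mathbb E\big[\sigma_3(x_e)\nabla^3_{M\circ E_e}\nabla_{\dot M\circ E_e}\mathcal F\big].
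\end{aligned}\tag{28}
$$
This is first obtained for smooth test functions. It is then an identity between Schwartz densities, so it applies to our $\mathcal F$.

We have $\dot r=O(\theta_*^2)$. In terms of $Z^1,Z^2$, the direction $M\circ E_e$ has coefficients $O(1)$, and $\dot M\circ E_e$ has coefficients $O(\delta)$. By Lemma 6, the last two sums in Eq. (28) are $\lesssim\delta$.

The first sum requires cancellation. Fix $p,q$, and let $T=\dot\Sigma^{pq}$, with zero diagonal. We have
$$
\dot\Sigma^{11}_{jk},\ \dot\Sigma^{22}_{jk}=O(\delta^2),\qquad \dot\Sigma^{12}_{jk}=r^2\theta_{jk}/g+O(\delta^3).
$$
The entries of $T$ sum to zero, by Eq. (18) or by antisymmetry. In the Coulomb gauge its row and column means are $O(\delta^2)$. Subtracting these means gives $T=\Theta+v\mathbf 1^T+\mathbf 1v'^T$. Here $\Theta$ has entries $O(\delta)$, the vectors $v,v'$ have entries $O(\delta^2)$, and all have the zero sums required in Lemma 3.

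Let each of $P,P'$ be either $\mathbf 1$ or a pointwise product of two fields. Equation (14) gives
$$
P^TTP'\lesssim N^2\delta^3,\qquad \|TP'\|_\infty+\|T^TP\|_\infty\lesssim N\delta^2 .
$$
Consequently, for any random vectors with $\|\varepsilon\|_1,\|\varepsilon'\|_1\lesssim N\delta$,
$$
(P+\varepsilon)^TT(P'+\varepsilon')\lesssim N^2\delta^3.\tag{29}
$$

Let $\Gamma_{jk}$ be the weight (26) for $w=1$ and the directions $Z^p_{jk},Z^q_{jk}$, with compensations $B,B'$. By Eqs. (20) and (27), $N\Gamma_{jk}$ is a linear combination of two kinds of terms:

* products of two quantities of the form (25);
* the term $N\sum_eU''(x_e)B_eB'_e$.

The coefficients do not depend on $j,k$ and have total modulus $\lesssim1$. By Lemma 5, each term of the first kind is a sum of $O(1)$ products $(P+\varepsilon)(j)\,(P'+\varepsilon')(k)$.

In the second kind, insert Eq. (23). By Eq. (24), the terms pairing $B^{j\mu}$ with $B^{k\nu}$ are $\lesssim N^{-1}$. A term pairing $B^{j\mu}$ with $B^{j\nu}$ is a product of two fields at $k$, multiplied by
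$$
N\sum_eU''(x_e)B^{j\mu}_eB^{j\nu}_e=\sum_lU''(x_{jl})\,o_\mu(l)o_\nu(l)+\varepsilon_0(j),\qquad \varepsilon_0(j)\lesssim\delta .
$$
The centered Wigner matrix with entries $U''(x_{jl})-\mathbb EU''$ has norm $\prec\sqrt N$, while $\|o_\mu\circ o_\nu\|\lesssim N^{-1/2}$. The last display is therefore the constant $1_{\mu=\nu}\mathbb EU''$ plus a vector of $\ell^1$ norm $\lesssim\sqrt N+N\delta\le 2N\delta$. The terms with $j$ and $k$ exchanged have the same form.

Thus Eq. (29) applies to all of $N\Gamma_{jk}$, apart from an entrywise error $\lesssim N^{-1}$. It follows that
$$
\sum_{j\ne k}T_{jk}\Gamma_{jk}\lesssim N\delta^3+\delta,\qquad\text{and hence}\qquad
\frac d{ds}\mathbb E\mathcal F(H_s)\lesssim N^{-3\tau}.
$$

For $0\le h\le1$, integrate this bound and use Eq. (19) and Lemma 4. We obtain
$$
\mathbb E\,h(\omega(H_s))\ge\mathbb E\mathcal F(H_s)\ge\mathbb E\,h(\omega(H_0))-2L^{-1/2}-L^CN^{-3\tau}.
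$$
The same inequality for $1-h$ bounds the total variation distance. As $s\to1$, $\omega(H_s)\to\omega(H_1)$ almost surely. Total variation is lower semicontinuous under weak convergence, so
$$
d_{\rm TV}[\omega(H_1),\omega(H_0)]\le2L^{-1/2}+L^CN^{-3\tau}.\tag{30}
$$

### F. Emergence of orthogonal invariance

We now set $s=0$. Let $h$ be smooth and compactly supported, with $|h|\le1$, and let $\bar h$ be its average under $\psi\mapsto O\psi$, $O\in SO(N)$. Let $K^\iota$ run over the generators $e_je_k^T-e_ke_j^T$, $j<k$. Denote the corresponding derivatives by $\partial_\iota$, and put $h_t=\exp(t\sum\partial_\iota^2)h$.

In the metric for which the $K^\iota$ are orthonormal, $SO(N)$ has Ricci curvature $\varrho=(N-2)/2$. The reverse Poincaré inequality [18] gives $\sum_\iota|\partial_\iota h_t|^2\le\varrho/(e^{2\varrho t}-1)$. Hence the matrix $K_t(\omega)=\sum_\iota(\partial_\iota h_t)K^\iota$ satisfies
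$$
\int_0^\infty\sup_\omega\|K_t(\omega)\|_{\rm HS}\,dt=O(N^{-1/2}).\tag{31}
$$

Rotating $W$ and $A$ together preserves $\chi$, $\Omega$, the law of $A$ and Lebesgue measure in $W$. Integrating by parts along these rotations, and using $\langle W,[K,W]\rangle=0$, we find
$$
\frac d{dt}\mathbb E[\chi1_\Omega h_t]
=\mathbb E\big[\chi1_\Omega\langle\Phi,[K_t,W]\rangle\big]
=\sum_e\mathbb E\big[\chi1_\Omega\,(U'(x_e)-x_e)\,[K_t,W]_e\big].
$$
By Lemma 4, replacing $\Omega$ with $\Omega'$ costs $O(N^{-D})\sup\|K_t\|_{\rm HS}$.

The quantity $[K^\iota,W]_e$ does not depend on $x_e$. Apply the last identity in Eq. (6). Then apply Eq. (26) with test function $\partial_\iota h_t$, weight $w=\sigma_3(x_e)[K^\iota,W]_e$, and three directions equal to $rE_e$. Summing over $\iota$ gives
$$
\sum_e\mathbb E\Big[1_{\Omega'}\big(\Gamma_{e,3}\,[K_t,W]_e+3\,\Gamma_{e,2}\,[K_t,B(e)]_e\big)\Big].
$$
Here $B(e)$ compensates $rE_e$, and $\Gamma_{e,m}\lesssim N^{-m/2}$ is the weight of order $m$ for $w=\sigma_3(x_e)$.

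Since $\|W\|\prec\sqrt N$ and the entries of $B(e)$ are $\lesssim N^{-1}$, every antisymmetric $K$ satisfies
$$
\sum_e|[K,W]_e|\lesssim N^{3/2}\|K\|_{\rm HS},\qquad
\sum_e|[K,B(e)]_e|\lesssim\sum_{j,l}|K_{jl}|\le N\|K\|_{\rm HS}.
$$
The time derivative is therefore $\lesssim\sup\|K_t\|_{\rm HS}$. As $t\to\infty$, $h_t\to\bar h$. Equations (19) and (31) now yield
$$
|\mathbb E\,h(\omega(H_0))-\mathbb E\,\bar h(\omega(H_0))|\le2L^{-1/2}+L^CN^{-1/2}.\tag{32}
$$

Equations (30) and (32) show that the law of $\omega(H_1)$ is close to that of $\omega(H_0)$ and to the rotation average of the latter. Averaging contracts total variation, so it is also close to its own rotation average. For $c$ sufficiently small, all these distances are $O(L^{-1/2})=o(N^{-c})$.

Rotation averaging keeps $(\lambda,\gamma)$ and makes $(o_1,o_2)$ an independent uniform frame. Finally, $\psi$ is recovered from $\omega$ by the same random choice of phase in every model. This proves parts (a) and (b). ∎

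## III. TRANSITION PARAMETER AND MAGNETIC FLUX

By part (b), it suffices to prove part (c) for the matrix (11).

The lower bound on $\gamma$ is Lemma 2. The upper bound needs proof only for $\kappa\le1$. In that case the derivation of Eq. (21) at $s=0$ uses only Eq. (16), and gives $\kappa$ in place of $g$. Hence
$$
\gamma^2\le1-|\psi^T\psi|^2=\sum_{b\ne n}|\psi_b^T\psi|^2\prec\kappa^2N^{-2}\,\mathrm{Tr}\,G^2,
$$
and Eq. (9) gives the upper bound.

For the coupling we use two results of Bourgade [19, Secs. 3 and 4]. By the reverse heat flow, a Wigner matrix with our smoothness is within $N^{-D}$ in total variation of a generalized Wigner matrix evolved by the Ornstein–Uhlenbeck flow for time $t=N^{-1/3}$. By the coupling of Dyson Brownian motions, the bulk gaps of the evolved matrix then agree with those of a GOE matrix up to $\prec(N^2t)^{-1}=N^{-5/3}$.

Let $\mu'_b$ be the coupled GOE levels, scaled as in Eq. (11), and put
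$$
\Delta_b=(\mu'_b-\mu'_n)-(\mu_b-\mu_n).
$$
Then $\Delta_b\prec N^{-5/3}|b-n|$. For $b\in[\tau N/2,(1-\tau/2)N]$ this follows by summing gaps, and for the other $b$ it follows from rigidity.

By Eq. (9), outside an event of probability $L^{-1/2}$, the gaps adjacent to level $n$ exceed $(NL)^{-1}$ both for $\mu$ and for the matrix (11). Then rigidity gives
$$
|\Delta_b|\le L^2N^{-2/3}|\mu_b-\mu_n|\qquad\text{for all } b.
$$

For $0\le t\le1$, consider $\Lambda_t+i\alpha N^{-1/2}A$, where $\Lambda_t=\mathrm{diag}(\mu_b-\mu_n+t\Delta_b)$. The entries of $\Lambda_t$ are ordered, and the $n$th is zero. With overwhelming probability $\|A\|\le3\sqrt N$, so Weyl's inequality and the eigenvalue equation give $\|\Lambda_t\psi_b\|\le6\alpha+|(\Lambda_t)_{bb}|$. Writing $\Delta=\mathrm{diag}(\Delta_b)$, we obtain
$$
\|\Delta\psi_n\|\le L^3N^{-2/3}\alpha,\qquad
\|\Delta\psi_{n\pm1}\|\le L^4N^{-2/3}(\alpha+N^{-1}).
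$$
These quantities bound the velocities of the three levels and are much smaller than $(NL)^{-1}$. Both gaps therefore stay above $(2NL)^{-1}$.

First-order perturbation theory now gives $\|\partial_t\psi_n\|\le2L^4N^{1/3}\alpha$ for a suitable choice of phase. The parameter $\gamma$ is a Lipschitz function of $\psi$, because $\gamma/\sqrt{1+\gamma^2}$ is the distance from $\psi$ to $\bigcup_\phi e^{i\phi}\mathbb R^N$. Thus
$$
|\gamma^{\rm PM}-\gamma|\le L^5N^{1/3}\alpha\le L^5N^{-\tau}\min(1,\kappa).
$$
Together with Lemma 2, this proves part (c). ∎

The parameter $\alpha$ has a gauge-invariant meaning. Let $\phi_{jkl}=\theta_{jk}+\theta_{kl}+\theta_{lj}$ be the flux through a triangle of sites. In the Coulomb gauge the cross terms in $\sum\phi_{jkl}^2$ vanish, so
$$
\alpha^2=\frac{1+o(1)}{3N^3}\sum_{j,k,l}\phi_{jkl}^2.\tag{33}
$$
For example, take planar sites $\mathbf r_j$ with centroid at the origin, in a uniform field $\mathsf b$, with units chosen so that $\theta_{jk}=\frac12\mathsf b\,\mathbf r_j\times\mathbf r_k$. Then
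$$
\alpha^2\sim\tfrac12\mathsf b^2\det\Big(N^{-1}\sum_j\mathbf r_j\mathbf r_j^T\Big).
$$
The shape of the dot enters only through this determinant.

## IV. STATISTICS OF LOCAL AMPLITUDES AND CONDUCTANCE PEAKS

In this section the hypotheses of the Theorem are in force and $N\to\infty$.

### A. Amplitudes, phases and peak heights

For $m=o(N)$, an $m\times2$ block of a Haar orthogonal matrix, multiplied by $\sqrt N$, is asymptotically standard Gaussian in total variation [20]. By part (a), on any prescribed set of $o(N)$ sites we may therefore replace $\sqrt N\psi(j)$ by
$$
\frac{y_j+i\gamma y'_j}{\sqrt{1+\gamma^2}},\tag{34}
$$
with total variation error $o(1)$. The $y_j,y_j'$ are independent standard Gaussians, independent of $(\lambda,\gamma)$. Given $\gamma$, the variables (34) are independent and have exactly the distributions (1).

Attach weak pointlike leads at two distinct sites. Their partial widths $w_L,w_R$ are proportional to the local intensities. The peak height is $4w_Lw_R/(w_L+w_R)^2$ in the Breit–Wigner regime, and is proportional to $w_Lw_R/(w_L+w_R)$ in the Hauser–Feshbach regime. Up to $o(1)$ in total variation, its law is obtained by taking two independent intensities of density $\mathcal P_\gamma$, as in Ref. [2], and then averaging over their common $\gamma$.

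### B. The smallest and largest amplitudes

Reference [2] emphasized that an arbitrarily weak field makes the density of zero-height peaks finite. This reflects the value $\mathcal P_\gamma(0)=X$. Since the Theorem controls all sites at once, it determines when this effect becomes visible in a single eigenfunction.

**Corollary.** *Let $\psi_{\min}=\min_j|\psi(j)|$, and fix $t,\epsilon>0$. Then*
$$
\mathbb P(N^{3/2}\psi_{\min}>t)=\mathbb E\exp\Big[-\frac1\pi\int_{\mathbb R}\sqrt{(t^2-N^2\gamma^2y^2)_+}\;e^{-y^2/2}\,dy\Big]+o(1).\tag{35}
$$
*If $\alpha\le N^{-3/2-\epsilon}$, this tends to the orthogonal value $e^{-t\sqrt{2/\pi}}$. If $\alpha\ge N^{-3/2+\epsilon}$, then $\mathbb P(XN^2\psi_{\min}^2>t)\to e^{-t}$. In all cases,*
$$
\frac{N\max_j|\psi(j)|^2}{\log N}-\frac2{1+\gamma^2}\to0\qquad\text{in probability}.\tag{36}
$$

*Proof.* Use part (a), and construct $O_1,O_2$ from Gaussian vectors $y,y'$ by the Gram–Schmidt process. This changes the modulus of (34) by a factor $1+o(1)$ in probability, uniformly in $j$ and $\gamma$. We may thus treat the sites as independent given $\gamma$.

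The probability that (34) has modulus at most $t/N$ is found by integrating first over $y_j$. Multiplied by $N$, it equals the integral in Eq. (35) divided by $\pi$, up to $o(1)$ uniformly in $\gamma$. This proves Eq. (35).

By part (c), $N\gamma\to0$ in probability in the first regime, and $N\gamma\to\infty$ in the second. In the second regime $v=t/(NX)$ is $o(\gamma^2)$. An intensity is then below $v$ with probability $Xv(1+o(1))$, which gives the exponential limit.

Finally, $y_j^2\le y_j^2+\gamma^2y_j'^2\le y_j^2+y_j'^2$, and the maxima of both outer expressions are asymptotic to $2\log N$. This proves Eq. (36). ∎

The smallest amplitude thus leaves the orthogonal class at $\alpha=N^{-3/2+o(1)}$. The leading order of the largest amplitude is unchanged until $\alpha=N^{-1/2+o(1)}$, a field larger by a factor of about $N$.

## V. CONCLUSIONS

For a mean-field dot with smooth real disorder of zero third moment, and a deterministic vector potential satisfying Eq. (5), we have determined the asymptotic law of an entire bulk eigenfunction. Its real and imaginary directions form a uniform orthonormal frame in total variation, although the Hamiltonian has no orthogonal invariance. Their relative weight follows the Pandey–Mehta law, with a parameter fixed by the mean square flux. The distributions of Ref. [2] are the limiting conditional laws given this weight.

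The proof treats one level at a time. It does not cover the spectral edge, phases of order $N^{-1/3}$ or larger, or dots with short-range hopping.
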